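\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Hist}{\operatorname{Hist}}
\newcommand{\Hash}{\operatorname{HASH}}
\newcommand{\MSet}[1]{\{\!\{#1\}\!\}}
\newcommand{\tr}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathbb F}

\title{Optimal Round Bounds for Hasse and Four-Channel\\Refinement on Simplicial Complexes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simplicial and sheaf networks may communicate along cover relations alone, or use two further channels joining cells with a common face or coface. Write $h_t$ and $g_t$ for the colorings produced by $t$ rounds of the corresponding refinement rules. Baris proved $h_{2t}\preceq g_t\preceq h_t$ and showed that the left bound is sharp. We find the best possible right bound for every $t\geq1$ and every dimension. In dimension two the extra channels guarantee a speed-up by a factor of $4/3$: we prove $g_t\preceq h_{\lfloor(4t-\eps)/3\rfloor}$, where $\eps=0$ for rank labels, $\eps=1$ for arbitrary cell labels, and $\eps=2$ when incidence labels such as restriction maps are also present. In dimension one the optimal index is $2t-1$. In every dimension at least three it is $t$, even for pure connected complexes without features. For each $t$, explicit pairs of complexes show that no further round can be gained, even for global histograms. Consequently, on two-dimensional complexes of bounded degree, a cover-only network with $r\geq2$ rounds is reproduced exactly by $\lceil(3r+2)/4\rceil$ four-channel layers, and in general by no fewer.
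\end{abstract}

\section{Introduction}

Neural networks on simplicial complexes keep a state on every cell, and sheaf networks add linear maps that relate the data on incident cells \cite{bodnar2021,hansen2020,bodnar2022}. A basic design choice is which cells may talk to each other. The sparsest option sends messages between a cell and its immediate faces and cofaces, that is, along the Hasse graph. The standard richer option has four channels: a cell also hears from each peer of its own dimension with which it shares an immediate face or coface, called the witness \cite{bodnar2021,choi2026}. Color refinement describes what either design can distinguish at a given depth \cite{xu2019,bodnar2021}.

Baris \cite{baris2026} compared the Hasse colorings $h_t$ with the four-channel, or graded, colorings $g_t$. The main theorem of that paper is the round sandwich $h_{2t}\preceq g_t\preceq h_t$, where $\preceq$ means ``is at least as fine as''. The left bound limits how much depth the extra channels can save, and it is attained on trees. The right bound says that they do no harm. This leaves open how much depth they are \emph{guaranteed} to save.

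Our main result answers this question exactly. The guaranteed speed-up is
\[
 2\ \text{ in dimension one},\qquad
 \tfrac43\ \text{ in dimension two},\qquad
 1\ \text{ in dimension three and above}.
\]
More precisely, for each $t$ we determine the largest $r$ such that $g_t\preceq h_r$ on all complexes of dimension at most $d$. We do so for rank labels, for cell labels, and for cell and incidence labels. In particular, the right half of the sandwich improves by a constant factor on all two-dimensional complexes, including triangle meshes carrying arbitrary sheaves.

The bound in dimension two comes from two ways of decoding sums on a triangle. Together they recover four Hasse rounds from three graded rounds. The matching examples hide information in multisets that differ but have equal sums. We then superpose many copies of each example so that the low-dimensional cells offer no shortcut. Finally, we translate the bounds into an exact simulation of cover-only networks by shallower four-channel networks.

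\section{Related Work}

\paragraph{The round sandwich.}
The closest work is that of Baris, whose setting and notation we adopt. We use two of its results. First, $h_{2t}\preceq g_t\preceq h_t$ on every finite graded poset whose initial labels determine rank, with or without incidence labels \cite[Theorem~4.1]{baris2026}. Second, for every $t\geq1$ there are two rank-labeled trees whose histograms first differ at graded round $t$ and at Hasse round $2t$ \cite[Theorem~4.3]{baris2026}. That paper also simulates $T$ four-channel layers by $2T$ Hasse rounds \cite[Theorem~4.4]{baris2026}. Our results concern the opposite direction; Table~\ref{tab:bounds} gives the comparison.

\paragraph{Higher-order color refinement.}
The four-channel rule is due to Bodnar et al.\ \cite{bodnar2021} and was extended to graded posets by Choi, Kim and Yun \cite{choi2026}. Both papers study which channels can be dropped without losing stable distinguishing power. Jogl, Thiessen and G\"artner \cite{jogl2023} simulate such rules on transformed graphs. Wang and Rieck \cite{wang2026} work with boundary and coboundary messages only, and remark that the finite-depth partitions can differ from those of the full rule. We know of no earlier guaranteed speed-up in dimension two, and of no earlier family on which the extra channels save nothing at arbitrarily large depth.

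\paragraph{Grouped peers.}
In B\"oker's hypergraph refinement \cite{boker2019}, peers remain grouped by hyperedge, and one step corresponds to two steps on the incidence graph. The four-channel rule does not keep this grouping. For the vertices of a graph nothing is lost, since each edge supplies one peer, and Bodnar et al.\ observe that the vertex colors there are those of ordinary color refinement \cite{bodnar2021}. The inequality $g_t\preceq h_{2t-1}$ in dimension one is an easy consequence of these observations, and we include it for completeness.

\paragraph{Combinatorial designs.}
Our examples borrow three classical devices. These are the notion of a trade, the symmetric superposition of copies of a fixed pattern as in graph decompositions \cite{wilson1976}, and the polynomial construction of orthogonal arrays \cite{bush1952}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
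\toprule
& Baris \cite{baris2026} & \multicolumn{3}{c}{This paper (optimal for every $t\geq1$)}\\
\cmidrule(l){3-5}
Dimension & Any labels & Rank only & Cell labels & Cell and incidence labels\\
\midrule
$1$ & $t$ & $2t-1$ & $2t-1$ & $2t-1$\\
$2$ & $t$ & $\lfloor4t/3\rfloor$ & $\lfloor(4t-1)/3\rfloor$ & $\max\{t,\lfloor(4t-2)/3\rfloor\}$\\
$\geq3$ & $t$ & $t$ & $t$ & $t$\\
\bottomrule
\end{tabular}
\caption{The number $r$ of Hasse rounds for which $g_t\preceq h_r$ is guaranteed.}
\label{tab:bounds}
\end{table}

\section{Background and Mathematical Framework}

\subsection{Labeled complexes and the two refinement rules}

All simplicial complexes are finite, and their cells are nonempty. We write $w\lessdot p$ when $w$ is a face of $p$ of codimension one, and $p\sim q$ when $p\lessdot q$ or $q\lessdot p$. A cell has a label $\lambda(p)$ consisting of its dimension and a feature. A cover has an incidence label $\ell_{wp}=\ell_{pw}$, for instance a restriction map of a cellular sheaf.

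\begin{definition}[Label classes]
For $d\geq1$, let $\K_{d,2}$ be the class of all labeled complexes of dimension at most $d$. Let $\K_{d,1}$ be the subclass in which every incidence label has the default value $0$. Let $\K_{d,0}$ be the subclass in which every feature is $0$ as well.
\end{definition}

Both rules start from $h_0=g_0=\lambda$ and use injective hashes. The Hasse rule is
\[
 h_{r+1}(p)=\Hash\bigl(h_r(p),\MSet{(h_r(q),\ell_{pq}):q\sim p}\bigr).
\]
The \emph{signature} of $p$ under a coloring $c$ consists of $c(p)$, the two multisets of \emph{direct records} $(c(q),\ell_{pq})$ for $q\lessdot p$ and for $p\lessdot q$, and the multisets of \emph{lower} and \emph{upper records}
\begin{gather*}
 \MSet{(c(q),c(w),\ell_{pw},\ell_{qw}):w\lessdot p,\ w\lessdot q,\ q\neq p},\\
 \MSet{(c(q),c(w),\ell_{pw},\ell_{qw}):p\lessdot w,\ q\lessdot w,\ q\neq p}.
\end{gather*}
The graded color $g_{t+1}(p)$ is the hash of the signature of $p$ under $g_t$.

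We say that $a$ \emph{determines} $b$, written $a\preceq b$, if $a(p)=a(q)$ implies $b(p)=b(q)$. Complexes under comparison are colored together, as a disjoint union, and $\Hist_a(K)=\MSet{a(p):p\in K}$. If $a\preceq b$, then equal $a$-histograms give equal $b$-histograms.

\subsection{What a mediated channel forgets}

A lower or upper record reports the color of its witness, but not its identity. Suppose a cell has two witnesses of the same color. It cannot tell whether their peers are colored $\{a,a\}$ and $\{b,b\}$, or $\{a,b\}$ and $\{a,b\}$. One graded round thus reveals a \emph{sum} of neighborhoods, whereas two Hasse rounds reveal the summands. The results below measure how often this loss can recur.

\section{Results and Analysis}

\subsection{The guaranteed speed-up}

For $t\geq1$ and $\eps\in\{0,1,2\}$ put
\[
 F_{d,\eps}(t)=
 \begin{cases}
  2t-1,&d=1,\\
  \max\bigl\{t,\lfloor(4t-\eps)/3\rfloor\bigr\},&d=2,\\
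  t,&d\geq3.
 \end{cases}
\]
The maximum matters only for $t=1$, $\eps=2$.

\begin{theorem}[Optimal round sandwich]
\label{thm:sandwich}
On every complex in $\K_{d,\eps}$ and for every $t\geq1$,
\[
 h_{2t}\preceq g_t\preceq h_{F_{d,\eps}(t)}.
\]
\end{theorem}

The substantial case is $d=2$. Through its lower channel, an edge learns the sum of the neighborhoods of its endpoints. A triangle receives three such pairwise sums and can solve for its three vertices. Likewise, a triangle learns the sum of the neighborhoods of its sides. An edge that knows this sum, its own summand and that of one peer can solve for the third side. This restores the grouping in its upper channel. The two decodings combine into a cycle of three graded rounds that advances the Hasse coloring by four.

\subsection{Sharpness in every dimension and at every depth}

\begin{theorem}[Object-level sharpness]
\label{thm:sharp}
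For all $d,t\geq1$ and $\eps\in\{0,1,2\}$ there are $K,L\in\K_{d,\eps}$ such that
\[
 \Hist_{g_t}(K)=\Hist_{g_t}(L),\qquad
 \Hist_{h_r}(K)\neq\Hist_{h_r}(L)\quad\text{for }r=F_{d,\eps}(t)+1.
\]
For $d\geq3$ they can be taken connected, pure of dimension $d$, and labeled by rank only. For $d=2$ and $\eps=2$, the incidence labels can be taken to be the restriction maps of a cellular sheaf.
\end{theorem}

The examples are built from forests whose nodes alternate between $d$-cells and $(d-1)$-cells. Information travels from the leaves to the roots. For $d\geq3$ a $d$-cell has at least three children, and the rows and columns of a magic square keep every mediated sum uninformative. With two children this works only part of the time, in agreement with Theorem~\ref{thm:sandwich}.

Together with the trees of Baris, Theorem~\ref{thm:sharp} shows that neither index in Theorem~\ref{thm:sandwich} can be improved by one, for any $d$, $\eps$ and $t$. It also shows that the original sandwich is optimal for general graded posets.

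\begin{corollary}[First distinguishing rounds]
\label{cor:first}
Suppose the graded histograms of $K,L\in\K_{d,\eps}$ first differ at round $t\geq2$. Then their Hasse histograms first differ at a round $r$ with
\[
 F_{d,\eps}(t-1)+1\leq r\leq2t,
\]
and both extremes occur for every $t\geq2$. In particular, $r=t$ occurs for every $d\geq3$.
\end{corollary}

\subsection{Exact simulation of cover-only networks}

We use the network models of \cite[Section~3.1]{baris2026}. States and labels are real vectors of fixed dimensions, and the initial state is $\lambda$. A Hasse round computes a message from the target state and each direct record, with states in place of colors. A four-channel layer does the same for the records of all four channels. Messages are aggregated by permutation-invariant functions, and a local update follows. No regularity is imposed on these functions.

\begin{corollary}[Optimal depth reduction]
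\label{cor:network}
Let $r\geq2$. On complexes in $\K_{2,2}$ of bounded Hasse degree, every $r$-round Hasse network has the same cell outputs as some four-channel network with $\lceil(3r+2)/4\rceil$ layers. For every $r\geq2$ there are a degree bound and a Hasse network for which fewer layers do not suffice.
\end{corollary}

\section{Discussion}

The mediated channels always repay part of their cost in depth on graphs and two-dimensional simplicial complexes. From dimension three on, any saving depends on the input. Cell features and restriction maps shift the bound in dimension two by at most one round and do not change its rate.

The examples are large, and their degrees grow with $t$. We do not determine the optimal rate under a fixed degree bound, for clique complexes, or for triangulated manifolds; Theorem~\ref{thm:sandwich} applies to these classes but need not be sharp on them. Corollary~\ref{cor:network} is a statement about functions and gives no guarantee on width, conditioning or training.

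\appendix

\section{Technical Setup and Proofs}

\subsection{Vector forms of the colors}

Write $[a]$ for the basis vector of $a$ in a free rational vector space. We identify a multiset with the sum of the basis vectors of its members. Each color determines the earlier colors of the same cell. By induction, $h_{r+1}(p)$ therefore carries the same information as
\begin{equation}
\label{eq:unfold}
 \bigl(\lambda(p),\MSet{(h_r(q),\ell_{pq}):q\sim p}\bigr).
\end{equation}
The lower records with $q=p$, which the signature omits, can be computed from the color of $p$ and its direct records. Adding them gives the \emph{closed lower channel}, which is thus also determined by the next graded color.

Suppose the dimension is at most two. We use $v$, $e$, $\tau$ for vertices, edges and triangles. Put $x_0(v)=[\lambda(v)]$, and for $r\geq1$ put
\begin{align*}
 x_r(v)&=[\lambda(v)]\oplus\sum_{e\ni v}[h_{r-1}(e),\ell_{ve}],&
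 S_r(e)&=\sum_{v\in e}[\ell_{ve}]\otimes x_{r-1}(v),\\
 A_r(e)&=\sum_{v\in e}[h_{r-1}(v),\ell_{ve}],&
 B_r(e)&=\sum_{\tau\supset e}[h_{r-1}(\tau),\ell_{e\tau}].
\end{align*}
By \eqref{eq:unfold}, $x_r(v)$ is equivalent to $h_r(v)$, and $(\lambda(e),A_r(e),B_r(e))$ is equivalent to $h_r(e)$. The vectors $x_r(v)$ are nonzero and nonnegative. Define the \emph{summed color} of an edge by
\[
 \bar h_0(e)=\lambda(e),\qquad
 \bar h_r(e)=(\lambda(e),S_r(e),B_r(e))\quad(r\geq1).
\]
Since $A_r$ determines $S_r$, we have $h_r\preceq\bar h_r$ on edges.

\subsection{Proof of the optimal round sandwich}

The next four lemmas assume dimension at most two.

\begin{lemma}[Decoding endpoint sums]
\label{lem:decode}
Let $r\geq1$.
\begin{enumerate}[label=(\alph*)]
\item For $v\in e$, the triple $(S_r(e),h_{r-1}(v),\ell_{ve})$ determines $A_r(e)$.
\item If $e_1,e_2,e_3$ are the sides of a triangle, then $(S_r(e_i))_{i\leq3}$ determines $(A_r(e_i))_{i\leq3}$.
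\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u$ be the other endpoint. Subtracting the term of $v$ leaves $[\ell_{ue}]\otimes x_{r-1}(u)$. This is nonzero, so it gives both $\ell_{ue}$ and $x_{r-1}(u)$.

(b) Let $v_i$ be the vertex opposite $e_i$, and let $\{i,j,k\}=\{1,2,3\}$. Summing out the label factor turns $S_r(e_i)$ into $\sigma_i=x_{r-1}(v_j)+x_{r-1}(v_k)$. Hence
\[
 x_{r-1}(v_i)=\tfrac12(\sigma_j+\sigma_k-\sigma_i).
\]
If two different labels occur in $S_r(e_i)$, their coefficient vectors give $A_r(e_i)$ directly. Otherwise both incidences of $e_i$ carry the one label that occurs, and we pair it with the recovered colors of $v_j$ and $v_k$.
\end{proof}

\begin{lemma}[One round on the graph skeleton]
\label{lem:step}
Suppose $(g_s(e),g_s(v),\ell_{ve})$ determines $h_r(e)$ for incident pairs $v\in e$. Then $g_{s+1}$ determines $h_{r+1}$ on vertices, and $h_r$ and $S_{r+2}$ on edges.
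\end{lemma}

\begin{proof}
For $h_r(e)$ and $h_{r+1}(v)$, apply the hypothesis to the direct records and use \eqref{eq:unfold}. For the last claim, expand
\[
 S_{r+2}(e)=\sum_{v\in e}[\ell_{ve}]\otimes[\lambda(v)]
 \ \oplus\ \sum_{v\in e}\sum_{e'\ni v}[\ell_{ve}]\otimes[h_r(e'),\ell_{ve'}].
\]
The first sum has one term for each direct record of an endpoint. The second has one term for each record of the closed lower channel. Each record determines its term.
\end{proof}

Let $W(s,r)$ be the statement that $g_s$ determines $\bar h_r$ on edges and, if $r\geq1$, determines $h_{r-1}$ on vertices.

\begin{lemma}[Four Hasse rounds in three graded rounds]
\label{lem:cycle}
If $W(s,r)$ holds, then
\begin{enumerate}[label=(\roman*)]
\item $g_{s+1}$ determines $h_r$ on edges and $h_{r+1}$ on vertices and triangles;
\item $g_{s+2}$ determines $h_{r+2}$ on edges;
\item $g_{s+3}$ determines $h_{r+3}$ on vertices and triangles;
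\item $W(s+3,r+4)$ holds.
\end{enumerate}
\end{lemma}

\begin{proof}
The hypothesis of Lemma~\ref{lem:step} holds by Lemma~\ref{lem:decode}(a), or trivially if $r=0$. This gives (i) for vertices and edges, and shows that $g_{s+1}$ determines $S_{r+2}$. The direct records of a triangle under $g_s$ give $(\bar h_r(e),\ell_{e\tau})$ for its three sides. Lemma~\ref{lem:decode}(b) converts these into $(h_r(e),\ell_{e\tau})$; no conversion is needed if $r=0$. This completes (i). Claims (ii) and (iii) follow from the direct records and \eqref{eq:unfold}.

By (ii) and Lemma~\ref{lem:step}, $g_{s+3}$ determines $S_{r+4}$. For (iv) it remains to recover $B_{r+4}$. For $e\subset\tau$ put
\[
 y(e,\tau)=[\lambda(e),A_{r+2}(e),\ell_{e\tau}]\oplus B_{r+2}(e),
 \qquad \Sigma(\tau)=\sum_{e\subset\tau}y(e,\tau).
\]
The vector $y(e,\tau)$ is equivalent to $(h_{r+2}(e),\ell_{e\tau})$.

We claim that $g_{s+2}(\tau)$ determines $\Sigma(\tau)$. The direct records under $g_{s+1}$ give $(\lambda(e),S_{r+2}(e),\ell_{e\tau})$ for the three sides, so Lemma~\ref{lem:decode}(b) gives the first component. The second component is
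\[
 \sum_{e\subset\tau}\sum_{\tau'\supset e}[h_{r+1}(\tau'),\ell_{e\tau'}],
\]
which by (i) can be read from the closed lower channel.

Now consider an upper record of $e$ under $g_{s+2}$, with witness $\tau$ and peer $e'$. Together with $g_{s+2}(e)$, it determines $y(e,\tau)$, $y(e',\tau)$ and $\Sigma(\tau)$. Subtraction gives the vector of the third side, so we obtain $(h_{r+3}(\tau),\ell_{e\tau})$. Each triangle containing $e$ contributes exactly two upper records. Summing over the records and dividing by two gives $B_{r+4}(e)$.
\end{proof}

\begin{lemma}[Initial rounds]
\label{lem:start}
The statements $W(0,0)$ and $W(1,1)$ hold on $\K_{2,2}$, the statement $W(2,3)$ holds on $\K_{2,1}$, and $W(1,2)$ holds on $\K_{2,0}$.
\end{lemma}

\begin{proof}
The first two statements, and the vertex parts of the others, follow from $g_s\preceq h_s$. By Lemma~\ref{lem:step}, $g_1$ determines $S_2$ and $g_2$ determines $S_3$. On $\K_{2,0}$ all triangles have the same $h_1$ color. Hence $B_2(e)$ only counts cofaces, and $W(1,2)$ follows.

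It remains to show that $g_2$ determines $B_3$ on $\K_{2,1}$. Put $z(e)=[\lambda(e)]\oplus B_1(e)$, and regard $A_1(e)$ as the multiset of endpoint labels. Then $g_1(e)$ determines $z(e)$ and $A_1(e)$, which together give $h_1(e)$. Also $g_1(\tau)$ determines $\sum_{e\subset\tau}z(e)$, through the direct records and the closed lower channel.

Let $A_1(e)=\MSet{a,b}$. Consider an upper record of $e$ under $g_1$, with witness $\tau$, peer $e'$ and third side $e''$. Let $c$ be the label of the vertex of $\tau$ opposite $e$. Subtraction gives $z(e'')$, so $h_2(\tau)$ is determined once $A_1(e'')$ is known.

If $a=b$, then $A_1(e'')=A_1(e')$, and we count every record with weight $\frac12$. If $a\neq b$, discard the records with $A_1(e')=\MSet{a,b}$. In a remaining record, exactly one of the values $a,b$ occurs in $A_1(e')$. That value identifies the endpoint shared with $e$, and the other entry of $A_1(e')$ is $c$. This gives $A_1(e'')$. A triangle has two remaining records if $c\notin\{a,b\}$, and one otherwise. Weighting by $\frac12$ and $1$ respectively gives $B_3(e)$.
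\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}]
The relations $h_{2t}\preceq g_t\preceq h_t$ are \cite[Theorem~4.1]{baris2026}. They settle $d\geq3$.

Let $d=1$, and suppose $g_s$ determines $h_{2s}$ on vertices, as it does for $s=0$. A vertex $v$ has exactly one upper record for each edge $e\ni v$. With $g_s(v)$, that record determines $(h_{2s+1}(e),\ell_{ve})$ by \eqref{eq:unfold}. So $g_{s+1}$ determines $h_{2s+2}$ on vertices. By induction $g_t$ determines $h_{2t}$ on vertices. It determines $h_{2t-1}$ on edges through their direct records under $g_{t-1}$.

Let $d=2$. We show that $g_t\preceq h_{r'}$ whenever $3r'+\eps\leq4t$. If $r'\leq2$, then $t\geq r'$ and the claim is known. Assume $r'\geq3$. Lemma~\ref{lem:start} supplies $W(s,r)$ for the pairs
\[
 (1,2),(2,3)\ \text{ if }\eps=0,\qquad
 (0,0),(2,3)\ \text{ if }\eps=1,\qquad
 (0,0),(1,1)\ \text{ if }\eps=2.
\]
Each pair satisfies $4s\leq3r+\eps-1$, and the step $(s,r)\mapsto(s+3,r+4)$ preserves this inequality. Hence every conclusion ``$g_{s'}$ determines $h_{r'}$'' obtained by iterating Lemma~\ref{lem:cycle} satisfies $4s'\leq3r'+\eps+3$.

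The iteration starting at $(s,r)$ reaches every $r'\geq r$, on edges if $r'-r$ is even and on the other cells if it is odd. The two starting values of $r$ are at most $3$ and have opposite parity. So, in each rank, $h_{r'}$ is determined by some $g_{s'}$ with $4s'\leq4t+3$. This forces $s'\leq t$.
\end{proof}

\subsection{Layered forests and their realization}

Fix $d\geq1$ and $\eps$, with $\eps=0$ unless $d=2$. A \emph{tree of level $\eps-1$} is a leaf. There is one kind of leaf if $\eps=0$; otherwise there are two, with \emph{tags} $1$ and $2$. A tree of level $i+1$ has the form $\tr P$: a new root above a nonempty finite multiset $P$ of trees of level $i$. Put $D\tr P=P$, let $D$ vanish on leaves, and extend $D$ additively. A family of trees is \emph{balanced} if $D^2$ is constant on it. A \emph{trade} is a pair $(P,Q)$ of multisets of trees of one level such that
\[
 P\neq Q,\qquad |P|=|Q|,\qquad DP=DQ.
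\]

A \emph{forest} of level $n\geq\max\{1,\eps\}$ is a nonempty finite multiset of trees of level $n$. The \emph{shape} of a node is the tree rooted at it. A node of level $i$ has \emph{height} $i-\eps+1$. Nodes of even height are \emph{ridges}, and nodes of odd height are \emph{facets}. We require each facet to have $d$ children, or $d+1$ if it is a root of the forest.

A \emph{schedule} is an integer sequence $0=m_0<m_1<\dots<m_t=n-1$, where $t\geq0$. Round $s\geq1$ is \emph{slow} if $m_s=m_{s-1}+1$. The number $m_s$ will be the highest level whose nodes may know their shapes after $s$ graded rounds.

\begin{definition}[Admissible pair]
Two forests $X,Y$ of level $n$ are \emph{admissible} for a schedule if the following hold in $X+Y$.
\begin{enumerate}[label=(A\arabic*)]
\item Within each level $i\geq2$, all nodes have equally many children. Ridges of different levels have different degrees in the forest.
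\item If round $s<t$ is slow, the shapes of level $m_s+1$ are balanced.
\item $(X,Y)$ is a trade. If round $t$ is slow, then $\MSet{D^2x:x\in X}=\MSet{D^2y:y\in Y}$.
\end{enumerate}
\end{definition}

We turn a forest $X$ into a complex in two steps. First represent the roots by disjoint simplices, of dimension $d-1$ for ridges and $d$ for facets. Assign the $d+1$ immediate faces of a root facet to its children. For each child of a ridge, cone that ridge with a fresh vertex, and assign the $d$ new $(d-1)$-faces to the children of this child. This gives a pure complex $T(X)$ whose incidence graph in dimensions $d-1$ and $d$ is the forest. A tag becomes the feature of its leaf edge if $\eps=1$, and the label of both vertex incidences of that edge if $\eps=2$. All other features and incidence labels are $0$.

For $d=1$ put $\widehat X=T(X)$. For $d\geq2$, regard the vertices of $T(X)$ as elements of a subset $V$ of a finite field $\F$ with $|\F|\geq|V|!$. Use the same $V$ and $\F$ for all forests under comparison. Give the permutations $\pi$ of $V$ distinct values $a_\pi\in\F$. For each $\pi$, and each polynomial $\varphi(z)=a_\pi z^{d-1}+(\text{terms of lower degree})$, take the labeled copy of $T(X)$ under
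\[
 v\longmapsto\bigl(\pi v,\varphi(\pi v)\bigr)\in V\times\F.
\]
Let $\widehat X$ be the union of these copies.

\begin{lemma}[Uniform lower skeleton]
\label{lem:uniform}
Let $d\geq2$. Distinct copies share no cell of dimension $d-1$ or $d$. The cells of dimension at most $d-2$ are exactly the nonempty sets of at most $d-1$ points with distinct first coordinates. Every $(d-2)$-cell lies in exactly $\mu=d!\,(|V|-d+1)!$ copies of each ridge of $X$.
\end{lemma}

\begin{proof}
Distinct copies use distinct polynomials of degree at most $d-1$, so they share at most $d-1$ vertices. Fix a ridge $\rho$ and $d-1$ points with distinct first coordinates. Exactly $\mu$ permutations $\pi$ place these coordinates in $\pi\rho$. For each of them, interpolation gives exactly one permitted $\varphi$ through the points. Every smaller set with distinct first coordinates extends to such a set, and every cell has distinct first coordinates.
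\end{proof}

Thus the labels of $\widehat X$ are well defined, and its top two ranks form disjoint copies of the forest. We call their cells nodes as well.

\begin{lemma}[Slow propagation]
\label{lem:slow}
If $X,Y$ are admissible for $m_0,\dots,m_t$, then $\Hist_{g_t}(\widehat X)=\Hist_{g_t}(\widehat Y)$.
\end{lemma}

\begin{proof}
We define colorings $c_0,\dots,c_t$ on $\widehat X\sqcup\widehat Y$. A cell of dimension below $d-1$ is colored by its dimension. For a node of level $i$, the color $c_s$ records $i$ and the shapes of the node and its ancestors in levels $i,\dots,m_s$. This list is empty if $i>m_s$. If round $t$ is slow, the color $c_t$ of a root also records $D^2$ of its shape.

Since $m_s<n$, the colors of the nodes below the roots depend only on the multiset $DX=DY$. The root colors have equal histograms by (A3). So each $c_s$ has the same histogram on $\widehat X$ and $\widehat Y$. For the same reason, the multiset $H_s$ of pairs ($c_s$ color, tag if any) over the ridges is the same for $X$ and $Y$.

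We have $c_0\preceq\lambda$, since nonzero features occur only at level $0$. We show that, for $s<t$, the color $c_{s+1}(p)$ determines the signature of $p$ under $c_s$. Induction then gives $c_t\preceq g_t$, which proves the lemma. Clearly $c_{s+1}(p)$ determines $c_s(p)$.

\emph{Records inside the forest.} Let $p$ be a node of level $i$. Its direct records in the forest come from its parent and children. Its mediated records come from its siblings and grandparent, through the parent, and from its grandchildren, through the children. All incidence labels involved are $0$. The level decides whether the parent and grandparent exist.
\begin{itemize}
\item Let $i<m_{s+1}$. Then $c_{s+1}(p)$ lists the shapes of $p$, of its parent, and of all ancestors up to level $m_{s+1}$. These determine all the records.
\item Let $i=m_{s+1}$. The shape of $p$ determines the records of its children and grandchildren. Its parent, grandparent and siblings lie above level $m_s$, so $c_s$ colors them by level alone. The number of siblings is fixed by (A1), since $i+1\geq2$.
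\item Let $i>m_{s+1}$. Now the children are also colored by level alone, and (A1) fixes the numbers of children and siblings. If $i-2>m_s$, the same holds for the grandchildren, since $i-1\geq2$. Otherwise $i=m_s+2$ and round $s+1$ is slow. The grandchild records are then determined by $D^2$ of the shape of $p$. This is constant on level $i$ by (A2) if $s+1<t$, and is part of $c_t(p)$ if $s+1=t$.
\end{itemize}

\emph{Records involving lower cells.} These occur only for $d\geq2$. By Lemma~\ref{lem:uniform}, the ridges containing any $(d-2)$-cell have the colors and tags $\mu H_s$. Each of them supplies $d-1$ upper peers, all of one color. The remaining records of cells of dimension at most $d-2$ lie in the complete multipartite skeleton of Lemma~\ref{lem:uniform}. So the signature of such a cell depends only on its dimension.

Finally, a ridge $p$ has $d$ immediate faces of one color. Through each it sees $\mu H_s$ with its own entry removed. These records depend only on $c_s(p)$ and the tag of $p$. Tags occur at level at most $1\leq m_{s+1}$, so $c_{s+1}(p)$ determines the tag.
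\end{proof}

\begin{lemma}[Recognition]
\label{lem:recognize}
For an admissible pair and $1\leq i\leq n$, the color $h_i$ decides whether a cell is a node of level $i$, and if so gives its shape. Hence $\Hist_{h_n}(\widehat X)\neq\Hist_{h_n}(\widehat Y)$.
\end{lemma}

\begin{proof}
By (A1), the number of cofaces of a ridge gives its level. Thus $h_1$ gives the level of every ridge. Then $h_2$ gives the level of every facet, which is one more than the least level of its immediate faces.

Consider $i=1$. If $\eps=0$, the nodes of level $1$ are ridges, and all nodes of level $0$ have one shape. So the number of cofaces gives the shape. If $\eps=1$, the nodes of level $1$ are the facets with a tagged side, and $h_1$ reads the tags. If $\eps=2$, they are the leaves, and $h_1$ reads the tag from the incidence labels.

For $i\geq2$, the color $h_i$ gives the level. It also gives the shapes of the neighbors of level $i-1$, by induction, and these neighbors are the children. The last claim follows from $X\neq Y$, since both complexes contain equally many copies of their forest.
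\end{proof}

In dimension two, one residue class of depths needs a final passage through the vertices. It uses the perfect matchings
\[
 M=\bigl\{\{0,4\},\{2,3\},\{1,5\}\bigr\},\qquad
 M'=\bigl\{\{1,3\},\{0,5\},\{2,4\}\bigr\},
\]
which are different but both have the pair sums $4,5,6$.

\begin{lemma}[Two further slow rounds]
\label{lem:ending}
Let $d=2$, and let $X,Y$ be admissible for $m_0,\dots,m_t$, with ridges as roots. Then there are $K,L\in\K_{2,\eps}$ with equal $g_{t+2}$ histograms and different $h_{n+2}$ histograms.
\end{lemma}

\begin{proof}
Put $Z_j=jX+(5-j)Y$ for $0\leq j\leq5$, and take the disjoint union of the $\widehat Z_j$. Each has a copy of $V\times\F$ as its vertex set. Form $K$ by joining corresponding vertices of $\widehat Z_j$ and $\widehat Z_k$ by a \emph{new edge} for each $\{j,k\}\in M$, with default labels. Form $L$ in the same way from $M'$. Every vertex lies in exactly one new edge.

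Use the colorings $c_0,\dots,c_t$ of Lemma~\ref{lem:slow}, with one extra color for all new edges. The multiset $H_s$ is the same for all $Z_j$, for every $s\leq t$. Hence, under each $c_s$, all vertices have one signature and all new edges have one signature. An old edge gains two lower records, which depend only on its tag. So the induction giving $c_t\preceq g_t$ still applies. It follows that $g_{t+1}$ is constant on vertices and constant on new edges. Moreover, the signature under $c_t$ of a copy of a node of $X$ or $Y$ depends only on that node, and so does its $g_{t+1}$ color.

Every old cell therefore has the same $g_{t+2}$ color in $K$ as in $L$. Under $g_{t+1}$, the lower records that a new edge receives through a vertex of $\widehat Z_j$ form a multiset $jG_X+(5-j)G_Y$, with $G_X,G_Y$ independent of $j$. So the $g_{t+2}$ color of a new edge between $\widehat Z_j$ and $\widehat Z_k$ depends only on $j+k$. The graded histograms agree.

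The new edges are the only edges without cofaces, so $h_1$ recognizes them and the proof of Lemma~\ref{lem:recognize} is unaffected. The roots containing a vertex of $\widehat Z_j$ have the shapes $\mu Z_j$. Since $X\neq Y$, the $h_{n+1}$ color of that vertex determines $j$. Thus the $h_{n+2}$ color of a new edge determines $\{j,k\}$, and the Hasse histograms differ.
\end{proof}

\subsection{Proof of sharpness}

A \emph{pencil} is a family $R_0,\dots,R_8$ of distinct ridge trees of one level such that $DR_j$ is an affine function of $j$. For any pencil:
\begin{enumerate}[label=(P\arabic*)]
\item $(R_0+R_2,\,2R_1)$ is a trade;
\item $D^2\tr{R_{j_1}+\dots+R_{j_k}}$ depends only on $k$ and $j_1+\dots+j_k$.
\end{enumerate}
For $\eps=0$, the \emph{initial pencil} is $R_j=\tr{(j+2)o}$, where $o$ is the facet above $d$ leaves. It has level $1$. If $P\neq Q$ are multisets of facet trees of equal size and level, the pencil \emph{generated} by $(P,Q)$ is
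\[
 R_j=\tr{N(jP+(8-j)Q)}.
\]
Its members have equally many children, and it is balanced whenever $(P,Q)$ is a trade. At each use we choose the integer $N$ larger than all degrees at lower levels. This ensures (A1) in every construction below.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By Lemmas~\ref{lem:slow} and~\ref{lem:recognize}, an admissible pair with $m_t=F_{d,\eps}(t)$ gives the required complexes. The classes $\K_{d,\eps}$ increase with $\eps$, so for $d\neq2$ we may take $\eps=0$.

\medskip\noindent\emph{Dimension $d\geq3$.}
Take $m_s=s$, so that $n=t+1$. All rows and columns of
\[
 \begin{pmatrix}1&6&5\\8&4&0\\3&2&7\end{pmatrix}
\]
sum to $12$. Start with the initial pencil. Given a pencil, let $P$ consist of the facets
\[
 \tr{R_a+R_b+R_c+(d-3)R_0}
\]
for the three rows $(a,b,c)$, and let $Q$ consist of those for the three columns. The rows and the columns are different partitions of $\{0,\dots,8\}$, so $(P,Q)$ is a trade. By (P2), the six facets are balanced. The pencil generated by $(P,Q)$ is then balanced too, and we repeat the construction with it.

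If $n$ is odd, let $(X,Y)$ be the trade (P1) at level $n$. If $n$ is even, let it be the trade $(P,Q)$ at level $n$, with one more child $R_0$ added to each root. Every level from $2$ to $n$ is balanced, so the pair is admissible. Both complexes are pure of dimension $d$. They are connected because, by Lemma~\ref{lem:uniform}, their graph is complete multipartite.

\medskip\noindent\emph{Dimension one.}
Take $m_s=2s$ for $s<t$ and $m_t=2t-1$. Only round $t$ is slow. Start with the initial pencil, and pass from each pencil to the one generated by $(\tr{R_0},\tr{R_1})$. With the pencil of level $2t-1$, put
\[
 X=\sum_{\{j,k\}\in M}\tr{R_j+R_k},\qquad
 Y=\sum_{\{j,k\}\in M'}\tr{R_j+R_k}.
\]
This is a trade, and (P2) gives the rest of (A3).

\medskip\noindent\emph{Dimension two.}
We build trees with period four in the height.
\begin{center}
\begin{tabular}{lll}
\toprule
Height & Trees & Property\\
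\midrule
$4k$ & two ridge trees $\alpha,\beta$ & distinct\\
$4k+1$ & $P=\tr{2\alpha}+\tr{2\beta}$, \ $Q=2\tr{\alpha+\beta}$ & a trade\\
$4k+2$ & the pencil generated by $(P,Q)$ & balanced\\
$4k+3$ & $\gamma=\tr{R_0+R_2}$, \ $\gamma'=\tr{2R_1}$ & distinct and balanced\\
$4k+4$ & the next pair $\alpha=\tr{N\gamma}$, \ $\beta=\tr{N\gamma'}$ & distinct\\
\bottomrule
\end{tabular}
\end{center}
For $\eps\geq1$, start at height $0$ with the two tagged leaves. For $\eps=0$, start at height $2$ with the initial pencil. That pencil is not balanced, but (A2) and (A3) require no balance at level $1$.

Take $m_0=0$ and $m_s=\lfloor(4s+1-\eps)/3\rfloor$ for $s\geq1$. If $u=s+1-\eps\geq0$, level $m_s$ has height $\lfloor4u/3\rfloor$. So the schedule runs through the nonnegative levels, omitting those of height $3,7,11,\dots$. If round $s$ is slow, level $m_s+1$ has height congruent to $2$ or $3$ modulo $4$, with one exception. For $s=1$ and $\eps=2$ it has height $1$, where $D^2=0$. Hence the trees above satisfy (A2).

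The height of level $n=m_t+1$ is not divisible by $4$. Choose the roots as follows.
\begin{itemize}
\item At height $4k+1$, take $(P,Q)$ with one more child $\alpha$ added to each root. If round $t$ is slow, then $k=0$ and $D^2=0$.
\item At height $4k+2$, take the trade (P1). Its members are balanced unless $n=1$, in which case $t=0$.
\item At height $4k+3$, take the roots $\tr{R_i+R_j+R_0}$, with $\{i,j\}\in M$ for $X$ and $\{i,j\}\in M'$ for $Y$. Here (P2) applies.
\end{itemize}
In each case (A3) holds. This gives an admissible pair for every $t\geq1$, and also for $t=0$ when $\eps=0$.

Now fix $t\geq1$ and put $u=t+1-\eps$. Unless $u$ is a positive multiple of $3$, we have $m_t=F_{2,\eps}(t)$ and we are done. Suppose $u=3k$ with $k\geq1$. Then $t\geq2+\eps$ and $m_t=F_{2,\eps}(t)+1$. Levels $m_t$ and $m_{t-2}$ have heights $4k$ and $4k-3$. The admissible pair for $t-2$ therefore has level $n=m_t-2$, and its roots are ridges. Lemma~\ref{lem:ending} gives complexes with equal $g_t$ histograms and different $h_{m_t}$ histograms, as required.

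For $\eps=2$, give each cell the stalk $\mathbb R$ and read each incidence label as a scalar map from face to coface. All edge-to-triangle maps are zero, so the two composites from a vertex to a triangle agree. The labels thus define a cellular sheaf.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:first}]
Write $F=F_{d,\eps}$. The bounds follow from $g_{t-1}\preceq h_{F(t-1)}$ and $h_{2t}\preceq g_t$. The trees of \cite[Theorem~4.3]{baris2026} attain the upper one. For the lower one, apply Theorem~\ref{thm:sharp} with $t-1$. The resulting pair has equal $g_{t-1}$ histograms and different Hasse histograms at round $F(t-1)+1\leq F(t)$. By Theorem~\ref{thm:sandwich} its $g_t$ histograms differ, so it attains the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:network}]
For $r\geq2$, the least $T$ with $F_{2,2}(T)\geq r$ is $T=\lceil(3r+2)/4\rceil$. By induction on depth, the output of an $r$-round Hasse network is a function of $h_r$, and that of a $t$-layer four-channel network is a function of $g_t$.

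The sums of all monomials of degree at most $m$ encode multisets of at most $m$ real vectors injectively \cite[Section~3.2]{baris2026}. Under a degree bound, we can therefore send each record unchanged, aggregate by these sums, and concatenate the results with the old state. After $t$ steps the state is equivalent to $g_t$ in the four-channel model, and to $h_t$ in the Hasse model.

Theorem~\ref{thm:sandwich}, applied to the disjoint union of any two inputs, shows that the given Hasse output is a well-defined function of the injective four-channel state after $T$ layers. Compose the last update with this function. Conversely, take the pair of Theorem~\ref{thm:sharp} for $t=T-1$, and a degree bound covering both complexes. The injective $r$-round Hasse network has different output histograms on them. Every four-channel network with fewer than $T$ layers has equal ones.
\end{proof}

\begingroup\small
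\begin{thebibliography}{99}

\bibitem{baris2026}
N.~Baris. Hasse refinement and message-passing depth for sheaf-inspired learning. arXiv:2611.34968, 2026.

\bibitem{bodnar2022}
C.~Bodnar, F.~Di~Giovanni, B.~P. Chamberlain, P.~Li\`o, and M.~M. Bronstein. Neural sheaf diffusion: A topological perspective on heterophily and oversmoothing in GNNs. In \emph{NeurIPS}, 2022.

\bibitem{bodnar2021}
C.~Bodnar, F.~Frasca, Y.~G. Wang, N.~Otter, G.~Mont\'ufar, P.~Li\`o, and M.~M. Bronstein. Weisfeiler and Lehman go topological: Message passing simplicial networks. In \emph{ICML}, 2021. arXiv:2103.03212.

\bibitem{boker2019}
J.~B\"oker. Color refinement, homomorphisms, and hypergraphs. arXiv:1903.12432, 2019.

\bibitem{bush1952}
K.~A. Bush. Orthogonal arrays of index unity. \emph{Annals of Mathematical Statistics}, 23:426--434, 1952.

\bibitem{choi2026}
S.~Choi, G.~Kim, and S.-Y. Yun. Weisfeiler and Lehman go categorical. arXiv:2602.06787, 2026.

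\bibitem{hansen2020}
J.~Hansen and T.~Gebhart. Sheaf neural networks. arXiv:2012.06333, 2020.

\bibitem{jogl2023}
F.~Jogl, M.~Thiessen, and T.~G\"artner. Expressivity-preserving GNN simulation. In \emph{NeurIPS}, 2023.

\bibitem{wang2026}
E.~X. Wang and B.~Rieck. Geometry-aware simplicial message passing. arXiv:2605.06061, 2026.

\bibitem{wilson1976}
R.~M. Wilson. Decompositions of complete graphs into subgraphs isomorphic to a given graph. \emph{Congressus Numerantium}, XV:647--659, 1976.

\bibitem{xu2019}
K.~Xu, W.~Hu, J.~Leskovec, and S.~Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.

\end{thebibliography}
\endgroup

\end{document}
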